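# How Often Can $l_p$-minimization Lose and Regain the Sparsest Solution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $Ax=b$ has a unique sparsest solution, then $l_p$-minimization finds it for all small $p$. We study the whole set of exponents $p\in(0,1)$ at which it does so, and ask how many intervals this set can consist of. For $n\times m$ matrices with $n\ge3$ fixed, we prove that the largest possible number is $m^{n-1}$, up to constant and polylogarithmic factors. For $n\times3n$ matrices it exceeds $3^{n-1}$. The lower bounds hold for the signal $(1,1,0,\dots,0)^T$ and for matrices with orthonormal rows and full spark. Two examples give a smallest disconnected case and describe all the sets that occur.

**Keywords:** sparse recovery, $l_0$-minimization, $l_p$-minimization, parametric optimization, Helly's theorem

## 1 INTRODUCTION

Let $A\in\mathbb R^{n\times m}$ have rank $n<m$, and let $b\ne0$. Sparse recovery asks for the solution of $l_0$-minimization,

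$$\min_{x\in\mathbb R^m}\|x\|_0\quad\text{s.t.}\quad Ax=b,\tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. A common continuous substitute is $l_p$-minimization with $0<p<1$,

$$\min_{x\in\mathbb R^m}\|x\|_p^p=\sum_i|x_i|^p\quad\text{s.t.}\quad Ax=b.\tag{2}$$

Fung and Mangasarian [4] and Peng, Yue and Li [10] showed that (2) solves (1) when $p$ is small enough. Wang, Yue and Peng [11] asked for which $p$ the two problems have the same unique solution, and proposed a formula for an interval $(0,p^*(A,b))$ of such exponents. That formula is not valid in general (see Example 1), and we do not use it.

For the recovery of *all* vectors of a given sparsity, a single threshold is a complete answer: Gribonval and Nielsen [5] proved that success at $p$ implies success at every smaller exponent (see also [2]). For one right-hand side this fails. Wang, Xu and Tang [12, Example 1] gave a system whose sparsest solution is found at $p=1$ but not at $p=1/2$, so its successful exponents form at least two intervals. We know of no earlier study of how many there can be.

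Let $N(n,m)$ be the largest number of such intervals for an $n\times m$ system. We prove that, for $n\ge3$ and $m\ge n+2$,

$$\Big\lfloor\frac{m-3}{n-1}\Big\rfloor^{n-1}<N(n,m)\le\min\Big\{1+2n\binom mn,\ C_n\,m^{n-1}(\ln m)^{C_n}\Big\},\tag{3}$$

where $C_n$ depends only on $n$. Thus the exact exponent of $m$ is $n-1$, one less than a count of basic solutions suggests.

Exponentially long solution paths are known for parametric linear programming [9] and for the Lasso [6]. Those problems are convex, and the parameter multiplies a term of the objective. In (2) the parameter is the exponent, and both our construction and the matching upper bound use strict concavity.

Section 2 collects the preliminary facts. Section 3 proves (3) and gives two examples, and Section 4 states what remains open.

We write $a_j$ for the columns of $A$, $e_l$ for the unit vectors and $\mathbf 1$ for the all-ones vector. We call $\|x\|_p^p$ the *cost* of $x$. A solution of $Ax=b$ is *basic* if the columns in its support are linearly independent. The matrix has *full spark* if any $n$ of its columns are independent.

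## 2 PRELIMINARIES

**Definition 1.** Suppose that (1) has a unique solution $x^*$. The *equivalence set* is

$$E(A,b)=\{p\in(0,1): x^*\text{ is the unique solution of (2)}\}.$$

The number $N(n,m)$ is the largest number of connected components of $E(A,b)$, over all such systems with $A\in\mathbb R^{n\times m}$ of rank $n$.

**Definition 2.** The *type* of a vector is the multiset of absolute values of its nonzero entries. We denote by $T(A,b)$ the number of types among the vectors that solve (2) for at least one $p\in(0,1)$.

The first lemma is standard.

**Lemma 1.** *For $0<p<1$, problem (2) has a solution, and all its solutions are basic. If $y$ is basic, no other solution of $Ax=b$ has its support inside that of $y$. There are at most $\binom mn$ basic solutions.*

*Proof.* The cost is continuous and coercive, so a minimizer $y$ exists. If a nonzero $z\in\operatorname{Ker}A$ were supported inside the support of $y$, then $s\mapsto\|y+sz\|_p^p$ would be strictly concave near $0$, contradicting minimality. The second claim follows from linear independence. The third follows by extending each independent set of columns to a basis. ∎

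**Lemma 2.** *The set $E(A,b)$ is open, contains an interval $(0,\delta)$, and has at most $1+2nT(A,b)$ components.*

*Proof.* Let $Y$ be the finite set of vectors $y\ne x^*$ that solve (2) for some $p$. Put $\phi_y(p)=\|y\|_p^p-\|x^*\|_p^p$. Then $p\in E(A,b)$ exactly when $\phi_y(p)>0$ for all $y\in Y$. Since $\phi_y(0+)=\|y\|_0-\|x^*\|_0\ge1$, the first two claims follow.

Each $\phi_y$ depends only on the type of $y$. It is a nonzero combination of at most $2n$ real exponentials in $p$, so by Rolle's theorem it has fewer than $2n$ zeros. Every component except the first begins at one of these zeros. ∎

**Corollary 1.** *If $\|x^*\|_0=1$ or $n\le2$, then $E(A,b)$ is an interval.*

*Proof.* If $\|x^*\|_0=1$, then $\|x^*\|_p$ is constant, while every $\|y\|_p$ is nonincreasing in $p$. In the remaining case $\|x^*\|_0=n=2$, so $x^*$ is the only basic solution. ∎

The upper bound uses Chazelle's hierarchical cuttings.

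**Theorem 1** ([1]; see also [7, Section 2]). *For each $e\ge1$ there are constants $\rho>1$ and $C$ with the following property. Given $L\ge2$ hyperplanes in $\mathbb R^e$, let $J=\lceil\log_\rho L\rceil$. There are subdivisions $\Xi_0=\{\mathbb R^e\},\Xi_1,\dots,\Xi_J$ of $\mathbb R^e$ into closed, possibly unbounded simplices with disjoint interiors, such that:*

*(a) $\Xi_i$ has at most $C\rho^{ie}$ cells;*

*(b) the interior of each cell of $\Xi_i$ meets at most $L/\rho^i$ of the hyperplanes;*

*(c) each cell of $\Xi_{i+1}$ lies in a cell of $\Xi_i$, and each cell of $\Xi_i$ contains at most $C$ cells of $\Xi_{i+1}$.*

## 3 MAIN CONTRIBUTION

We need three lemmas. The first gives a small system in which the cost of a dense solution touches the cost of a 2-sparse one at a prescribed exponent $q$. We will later split this single contact into many.

Fix $n\ge3$ and $q\in(0,1)$. For $0<\mu\le1/2$ put

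$$\omega_1=\mu,\qquad\omega_2=\dots=\omega_{n-1}=\frac{\mu}{n-2},\qquad\omega_n=2-2\mu .$$

The sum $\sum_l\omega_l\ln\omega_l$ tends to $2\ln2$ as $\mu\to0$ and is negative at $\mu=1/2$. Hence we can fix $\mu\in(0,1/2)$ with

$$\sum_l\omega_l=2,\qquad\sum_l\omega_l\ln\omega_l=0.\tag{4}$$

Let $w_l=\omega_l^{1/q}$, $\Gamma=(2\mu)^{-1/q}>1$ and $z=(1,-1,\dots,-1,0)^T\in\mathbb R^n$. Define

$$a_1=\tfrac12(\mathbf 1+\Gamma z),\qquad a_2=\tfrac12(\mathbf 1-\Gamma z).$$

**Lemma 3.** *For the matrix $(a_1,a_2,e_1/w_1,\dots,e_n/w_n)$, with $b=\mathbf 1$ and $p=q$, problem (2) has exactly two solutions, namely $(1,1,0,\dots,0)^T$ and $(0,0,w_1,\dots,w_n)^T$. Both have cost $2$.*

*Proof.* Both vectors are feasible and have cost $2$. By Lemma 1, it suffices to show that every other basic solution costs more. Write a solution as $(x_1,x_2,w_1u_1,\dots,w_nu_n)^T$, where $u=\mathbf 1-x_1a_1-x_2a_2$. Its cost is

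$$|x_1|^q+|x_2|^q+\sum_l\omega_l|u_l|^q.$$

A basic solution with $x_1x_2\ne0$ is the first vector, and one with $x_1=x_2=0$ is the second. The index sets $\{z_l=1\}$ and $\{z_l=-1\}$ both have total weight $\mu$, so the two remaining cases give the same costs. Assume that $x_1\ne0=x_2$. Some $u_l$ must vanish, so $x_1=2$ or $x_1=2/(1\pm\Gamma)$.

For $x_1=2$ the cost is $2^q+2\mu\Gamma^q=2^q+1>2$. For $x_1=2/(1\pm\Gamma)$ it is

$$\frac{2^q+(2-2\mu)\Gamma^q+\mu(2\Gamma)^q}{|1\pm\Gamma|^q}=\frac{2\Gamma^q+\frac32\,2^q-1}{|1\pm\Gamma|^q}>\frac{2(\Gamma^q+2^q-1)}{(1+\Gamma)^q}\ge2 .$$

The strict inequality uses $2^q<2$. The last one holds because $(1+\Gamma)^q-\Gamma^q$ is decreasing in $\Gamma$. ∎

The other two lemmas serve the upper bound. Let $X$ be a finite set. A *box* is a product $R=X_1\times\dots\times X_n\subset X^n$, and its *size* is $s(R)=\max_l|X_l|$. A *determinant of order $d$* is a function on $X^n$ of the form

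$$D(\xi)=\det\big(v_1(\xi_{l_1}),\dots,v_d(\xi_{l_d})\big),$$

where $l_1,\dots,l_d$ are distinct positions and $v_i:X\to\mathbb R^d$ are arbitrary maps. Its negative is again such a function. If $d\ge2$, replacing one column by a fixed vector gives a determinant of order $d-1$, by passing to the quotient by that vector.

**Lemma 4.** *Let $R$ be a box of size at most $k$, and let $D_1,\dots,D_r$ be determinants that are positive on a set $H\subset R$. Suppose that*

$$|H\cap R'|\le n\,s(R')^{n-1}\tag{5}$$

*for every box $R'\subset R$ on which $D_1,\dots,D_r$ are all nonnegative. Then $|H|\le Ck^{n-1}(1+\ln k)^C$, where $C$ depends only on $n$ and $r$.*

*Proof.* Let $r_d$ be the number of given determinants of order $d$. We use induction on $(r_n,\dots,r_1)$ in lexicographic order. Implied constants depend only on $n$ and this list.

If $r=0$, take $R'=R$. If $D_1$ has order $1$, delete from the corresponding factor the elements at which $D_1\le0$, and then drop $D_1$. So assume that $R$ is nonempty and that $D_1$ has order $d\ge2$, in positions $1,\dots,d$.

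*Step 1: passing to hyperplanes.* A sufficiently small perturbation of the vectors defining $D_1$ preserves the hypotheses, because positive values stay positive and negative values stay negative. There are $L\le dk$ vectors $v_i(\xi_i)$ with $i\le d$ and $\xi_i\in X_i$. We may assume that, after $e_d$ is added to this list, any $d$ of its members are independent.

In the affine space $\Pi=\{P\in\mathbb R^d:P_d=1\}$, associate with each of the $L$ vectors $v$ the hyperplane $\langle v,P\rangle=0$. Any $d-1$ of these hyperplanes meet in one point, and no $d$ of them meet. For $\xi\in R$, let $P(\xi)$ be the common point of the hyperplanes of $\xi_1,\dots,\xi_{d-1}$. For $f\in\mathbb R^d$ put

$$D^f(\xi)=\det\big(v_1(\xi_1),\dots,v_{d-1}(\xi_{d-1}),f\big).$$

Then $D^{e_d}$ never vanishes on $R$, and

$$D^f(\xi)=D^{e_d}(\xi)\langle f,P(\xi)\rangle,\qquad D_1(\xi)=D^{e_d}(\xi)\langle v_d(\xi_d),P(\xi)\rangle.\tag{6}$$

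Indeed, both sides of the first identity are linear in $f$ and agree on the basis $v_1(\xi_1),\dots,v_{d-1}(\xi_{d-1}),e_d$. The second identity is a special case.

*Step 2: cutting.* Apply Theorem 1 in $\Pi$, and note that $\rho^J=O(k)$. Take a cube whose interior contains every $P(\xi)$ and meets every hyperplane. Intersect all cells with this cube, and discard those with empty interior. The cells are now compact polytopes with $O(1)$ facets and vertices.

A hyperplane that meets a cell but misses its interior contains one of its vertices. Each vertex lies on fewer than $d$ hyperplanes. Hence a cell of level $i$ meets at most $L/\rho^i+O(1)=O(k/\rho^i)$ hyperplanes.

Keeping the cells fixed, perturb the vectors again so that no $P(\xi)$ lies on the boundary of a cell. By (6) this excludes only finitely many nontrivial polynomial equations. By compactness, a small enough perturbation makes no cell meet a new hyperplane.

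For a cell $\Delta$ of level $i$, obtain $R_\Delta\subset R$ by keeping, in the first $d$ factors, only the elements whose hyperplanes meet $\Delta$. Split each of the other $n-d$ factors into $O(\rho^i)$ nearly equal parts. This divides $R_\Delta$ into $O(\rho^{i(n-d)})$ boxes of size $O(k/\rho^i)$, which we call *pieces*. By (a), there are $O(\rho^{i(n-1)})$ pieces at level $i$ in all.

*Step 3: counting.* Each $\xi\in H$ determines cells $\Delta_0\supset\dots\supset\Delta_J$ containing $P(\xi)$ in their interiors. The hyperplanes of $\xi_1,\dots,\xi_{d-1}$ meet all these cells. If the hyperplane of $\xi_d$ meets $\Delta_J$, then $\xi\in R_{\Delta_J}$. A cell of level $J$ meets $O(1)$ hyperplanes, so there are $O(k^{d-1}k^{n-d})=O(k^{n-1})$ such $\xi$.

For every other $\xi\in H$, there is $i<J$ such that the hyperplane of $\xi_d$ meets $\Delta_i$ and misses $\Delta_{i+1}$. Group these $\xi$ by $i$, by the cells $\Delta_i$ and $\Delta_{i+1}$, by the piece of $R_{\Delta_i}$ containing $\xi$, and by the sign $\tau$ of $D^{e_d}(\xi)$. By (c), there are $O(\rho^{i(n-1)})$ groups for each $i$.

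Fix a group $H'$. Write the facet inequalities of $\Delta_{i+1}$ as $\langle f,P\rangle\ge0$ for $f\in F$, where $|F|=O(1)$. In the $d$-th factor of its piece, keep only those $\xi_d$ for which $\tau\langle v_d(\xi_d),\cdot\rangle>0$ throughout $\Delta_{i+1}$. The resulting box $R^\circ$ contains $H'$, by (6).

Now replace $D_1$ by the determinants $\tau D^{e_d}$ and $\tau D^f$, $f\in F$, which have order $d-1$. They are positive on $H'$. If they are all nonnegative at some $\xi\in R^\circ$, then (6) gives first $P(\xi)\in\Delta_{i+1}$ and then $D_1(\xi)>0$. So the hypotheses hold for $H'$, $R^\circ$ and the new list. By induction,

$$|H'|=O\big((k/\rho^i)^{n-1}(1+\ln k)^{O(1)}\big).$$

Summing over the groups and the $O(1+\ln k)$ levels proves the lemma. ∎

We apply this to an arbitrary system of rank $n\ge2$. Let $X=\{\pm a_1,\dots,\pm a_m\}$, regarded as a set of vectors, and view $B\in X^n$ as a square matrix. Put $D_0(B)=\det B$. Let $D_l(B)$ be the determinant obtained by replacing the $l$-th column of $B$ with $b$.

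Let $H$ consist of those $B$ for which $\det B>0$, the vector $y=B^{-1}b$ has positive entries, and $\|y\|_p^p$ is the optimal value of (2) for some $p\in(0,1)$. By Cramer's rule, $D_0,\dots,D_n$ are positive on $H$.

**Lemma 5.** *This set $H$ satisfies (5) for every box $R'=X_1\times\dots\times X_n$ on which $D_0,\dots,D_n$ are nonnegative.*

*Proof. Step 1: one linear functional selects all the columns.* Let $B=(c_1,\dots,c_n)\in H\cap R'$, with $y$ and $p$ as above. Define $\theta\in\mathbb R^n$ by $\langle\theta,c_i\rangle=y_i^{p-1}$ for all $i$. We claim that, for each $l$,

$$\langle\theta,c\rangle<\langle\theta,c_l\rangle\qquad\text{for all }c\in X_l\setminus\{c_l\}.\tag{7}$$

Write $c=\sum_ig_ic_i$, and let $B'\in R'$ be $B$ with $c_l$ replaced by $c$. The inequalities $D_0(B')\ge0$ and $D_i(B')\ge0$ read

$$g_l\ge0,\qquad y_ig_l-y_lg_i\ge0\quad(i\ne l).$$

If $g_l=0$, then all $g_i\le0$, so $\langle\theta,c\rangle\le0$ and (7) holds.

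If $g_l>0$, then $B'$ is invertible and $y'=B'^{-1}b\ge0$. Also $y'\ne y$, since $c\ne c_l$. The vector $y'$ gives a solution of $Ax=b$ with cost $\|y'\|_p^p$. Optimality, strict concavity and the identity $\langle\theta,By\rangle=\langle\theta,B'y'\rangle$ yield

$$0\le\|y'\|_p^p-\|y\|_p^p<p\sum_iy_i^{p-1}(y_i'-y_i)=p\,y_l'\,\langle\theta,c_l-c\rangle .$$

This proves (7). Since $\langle\theta,b\rangle=\|y\|_p^p>0$, a positive multiple $\theta_B$ of $\theta$ lies in the affine space $\Lambda=\{\theta:\langle\theta,b\rangle=1\}$, which has dimension $n-1$.

*Step 2: Helly's theorem.* For $c\in X_l$, let $K_l(c)$ be the convex hull of the points $\theta_B$ for which $B\in H\cap R'$ has $l$-th column $c$. By (7), every functional in $K_l(c)$ has $c$ as its unique maximizer on $X_l$. For fixed $l$, these compact sets are therefore pairwise disjoint.

Given $B\in H\cap R'$, let $\zeta$ be the point of least Euclidean norm in the nonempty set $\bigcap_iK_i(c_i)$. The $n$ sets $K_i(c_i)$ and the convex set $\{\theta\in\Lambda:\|\theta\|_2<\|\zeta\|_2\}$ have no common point. By Helly's theorem in $\Lambda$, some $n$ of these $n+1$ sets have no common point, and the last set must be among them.

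Thus, for some $l$, the point $\zeta$ is also the point of least norm in $\bigcap_{i\ne l}K_i(c_i)$. The index $l$ and the columns $c_i$, $i\ne l$, determine $\zeta$. By disjointness, $\zeta$ determines $c_l$. Hence there are at most $n\,s(R')^{n-1}$ choices of $B$. ∎

By (7), the members of $H\cap R'$ give vertices of a Minkowski sum of $n$ polytopes in $\mathbb R^n$. A bound of this order for such vertices is due to Weibel [13], and Step 2 is the device used in the standard proof of the fractional Helly theorem [8, Section 8.1]. For $n-1$ polytopes, every choice of vertices can give a vertex of the sum [3]. This corresponds to the $n-1$ free choices in the following construction.

**Theorem 2.** *Let $n\ge3$, $m\ge n+2$ and $k=\lfloor(m-3)/(n-1)\rfloor$. Let $I\subset(0,1)$ be a nonempty open interval, and let $x^*=(1,1,0,\dots,0)^T$. There is a matrix $A\in\mathbb R^{n\times m}$ with orthonormal rows and full spark such that, for $b=Ax^*$:*

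*(a) $x^*$ is the unique solution of (1);*

*(b) $I$ meets at least $k^{n-1}+1$ components of $E(A,b)$.*

*Properties (a) and (b) also hold for all $A'$ near $A$, with right-hand side $A'x^*$.*

*Proof. Step 1: the construction.* Fix $q\in I$ and use the data of Lemma 3. In this proof, $\langle u,v\rangle_\omega=\sum_l\omega_lu_lv_l$, with norm $\|\cdot\|_\omega$. Put

$$U=\{\eta:\langle\mathbf 1,\eta\rangle_\omega=0\},\qquad h=(\ln w_1,\dots,\ln w_n)^T.$$

We have $h\in U$ by (4), and $h\ne0$ since $\omega_n>1$. On $U$ define

$$\ell(\eta)=-\frac{q\langle h,\eta\rangle_\omega}{\|h\|_\omega^2},\qquad Q(\eta)=\ell(\eta)^2+q(1-q)\frac{\|\eta\|_\omega^2}{\|h\|_\omega^2}.$$

The form $Q$ is positive definite, and $\ell\ne0$. Choose a $Q$-orthonormal basis of $U$ in which the vector representing $\ell$ has equal coordinates. After rescaling it, we obtain $v_1,\dots,v_{n-1}\in U$ and $\kappa>0$ such that

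$$\ell\Big(\sum_l\sigma_lv_l\Big)=\sum_l\sigma_l,\qquad Q\Big(\sum_l\sigma_lv_l\Big)=\kappa\sum_l\sigma_l^2\tag{8}$$

for all real $\sigma_1,\dots,\sigma_{n-1}$.

Let $\gamma=\|h\|_\omega^2/(4q)$. The matrix $A_\varepsilon$ consists of $a_1,a_2$ and $n$ further groups of columns. For $l<n$, group $l$ has the $k$ columns

$$\frac1{w_l}\big(e_l-\varepsilon\sigma v_l-\varepsilon^2\gamma\kappa\sigma^2\mathbf 1\big),\qquad\sigma\in\{0,k^{l-1},2k^{l-1},\dots,(k-1)k^{l-1}\}.$$

Group $n$ has the single column $w_n^{-1}(e_n+\varepsilon^2\gamma\mathbf 1/8)$. This uses $(n-1)k+3\le m$ columns. Any remaining columns are zero, and minimizers vanish on them. The right-hand side is $b=A_\varepsilon x^*=\mathbf 1$.

Put $M=k^{n-1}$. Choices of one column from each group correspond bijectively to the integers $j=\sum_l\sigma_l\in\{0,\dots,M-1\}$. For small $\varepsilon$ the chosen columns form an invertible matrix. Let $y^{(j)}$ be the solution supported on them.

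*Step 2: there are no other candidates.* We claim that for $(\varepsilon,p)$ close to $(0,q)$, every solution of (2) is $x^*$ or some $y^{(j)}$.

Otherwise, take minimizers $x^\nu$ violating the claim, with $(\varepsilon_\nu,p_\nu)\to(0,q)$. Their costs are at most $2$, so a subsequence converges to some $x$ with $A_0x=b$ and $\|x\|_q^q\le2$. In $A_0$, all columns of group $l$ equal $e_l/w_l$. Add up the entries of $x$ within each group. Since $|\cdot|^q$ is subadditive, this gives a solution of the system in Lemma 3 with cost at most $2$. It must be one of the two vectors listed there.

If it is the first, the support of $x^\nu$ eventually contains $\{1,2\}$, and Lemma 1 gives $x^\nu=x^*$. If it is the second, the support eventually meets all $n$ groups. A basic solution has at most $n$ nonzero entries, so $x^\nu$ is then some $y^{(j)}$. Both cases are contradictions.

*Step 3: the costs of the candidates.* Write the entries of $y^{(j)}$ on the chosen columns as $w_lu_l$. The equations become

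$$u=\mathbf 1+\varepsilon\sum_{l<n}\sigma_lu_lv_l+\varepsilon^2\gamma\Big(\kappa\sum_{l<n}\sigma_l^2u_l-\frac{u_n}8\Big)\mathbf 1 .$$

Let $\eta=\sum_l\sigma_lv_l$. Using $v_l\in U$, (4) and (8), we get

$$u-\mathbf 1=\varepsilon\eta+O(\varepsilon^2),\qquad\langle\mathbf 1,u-\mathbf 1\rangle_\omega=2\varepsilon^2\gamma\big(Q(\eta)-\tfrac18\big)+O(\varepsilon^3).\tag{9}$$

By (4), Taylor's formula in $(r,\zeta)$ at $(0,0)$ reads

$$\sum_l\big(w_l(1+\zeta_l)\big)^{q+r}=2+q\langle\mathbf 1,\zeta\rangle_\omega+\frac{r^2}2\|h\|_\omega^2+r\langle\mathbf 1+qh,\zeta\rangle_\omega-\frac{q(1-q)}2\|\zeta\|_\omega^2+O\big((|r|+\|\zeta\|_\omega)^3\big).$$

Take $r=\varepsilon s$ and $\zeta=u-\mathbf 1$. By (9), the cost of $y^{(j)}$ at $p=q+\varepsilon s$ is

$$2+\frac{\varepsilon^2\|h\|_\omega^2}2\Big[Q(\eta)-\frac18+s^2-2s\,\ell(\eta)-q(1-q)\frac{\|\eta\|_\omega^2}{\|h\|_\omega^2}\Big]+O(\varepsilon^3).$$

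Since $\ell(\eta)=j$, the definition of $Q$ turns this into

$$\|y^{(j)}\|_p^p=2+\frac{\varepsilon^2\|h\|_\omega^2}2\Big[(s-j)^2-\frac18\Big]+O(\varepsilon^3).\tag{10}$$

Consider the finitely many values $s=-\frac12,0,\frac12,1,\dots,M-\frac12$. Fix $\varepsilon>0$ so small that all these exponents lie in $I$, Step 2 applies to them, and the brackets in (10) determine the signs of $\|y^{(j)}\|_p^p-2$.

The cost of $x^*$ is always $2$. At an integer $s=j$, the vector $y^{(j)}$ costs strictly less. At each of the $M+1$ half-integers, every $y^{(j)}$ costs strictly more, so $x^*$ is the unique minimizer. Success and failure therefore alternate.

*Step 4: general position.* These $2M+1$ outcomes persist for all $A'$ near $A_\varepsilon$, with right-hand side $A'x^*$. Failure persists because $y^{(j)}$ depends continuously on the matrix. Suppose that success at some $p$ did not persist. Then there would be matrices tending to $A_\varepsilon$ with minimizers $x^\nu\ne x^*$ of cost at most $2$. A subsequence would converge to a minimizer for $A_\varepsilon$, hence to $x^*$. Its supports would eventually contain $\{1,2\}$, contradicting Lemma 1.

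Choose $A'$ in this neighbourhood with full spark, and with $a_1'+a_2',a_i',a_j'$ independent for every pair $\{i,j\}\ne\{1,2\}$. Since $n\ge3$, these conditions define an open dense set. They make $x^*$ the only solution with at most two nonzero entries, so (a) and (b) hold at and near $A'$. Finally, multiplication on the left by $(A'A'^T)^{-1/2}$ makes the rows orthonormal without changing the solution set. ∎

**Theorem 3.** *For each $n\ge2$ there is a constant $C_n$ such that every $n\times m$ system of rank $n<m$ satisfies*

$$T(A,b)\le C_n\,m^{n-1}(\ln m)^{C_n}.$$

*No uniqueness assumption on (1) is needed.*

*Proof.* By Lemma 1, there are at most $\sum_{i<n}\binom mi\le nm^{n-1}$ minimizers with fewer than $n$ nonzero entries.

Let $x$ be a minimizer with $n$ nonzero entries. Order the vectors $\operatorname{sign}(x_j)a_j$, for $j$ in its support, so that their determinant is positive. This gives a member $B$ of the set $H$ in Lemma 5, and $B^{-1}b$ has the type of $x$. By Lemma 5, we can apply Lemma 4 with $R=X^n$, $k=2m$ and $r=n+1$. It bounds $|H|$ by the required quantity. ∎

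**Corollary 2.** *The bounds (3) hold. Consequently:*

*(a) for each fixed $n\ge3$, $\ \ln N(n,m)/\ln m\to n-1$ as $m\to\infty$;*

*(b) $N(n,3n)>3^{n-1}$ for all $n\ge3$;*

*(c) $\ln N(n,m)\sim\ln\binom mn$ whenever $n\to\infty$ and $m/n\to\infty$.*

*Proof.* Theorem 2 gives the lower bound in (3). Lemmas 1 and 2 and Theorem 3 give the upper bounds, after enlarging $C_n$. Parts (a) and (b) follow at once, and (c) uses $(m/n)^n\le\binom mn\le(em/n)^n$. ∎

By Lemma 2 and Theorem 2, the exponent $n-1$ in Theorem 3 is also optimal. By Corollary 1, neither the sparsity $2$ nor the condition $n\ge3$ in Theorem 2 can be lowered. We end with two examples.

**Example 1.** The smallest dimensions allowed by Corollary 1 already give a disconnected set. Let

$$A=\begin{pmatrix}1&0&-16&0\\0&1&16&0\\0&0&1&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\0\end{pmatrix}.$$

The basic solutions are $x^*=(1,1,0,0)^T$, $(2,0,\frac1{16},\frac1{16})^T$ and $(0,2,-\frac1{16},-\frac1{16})^T$. The last two cost $2^p+2\cdot16^{-p}$. This strictly convex function exceeds $2$ at $p=0$ and $p=1$, and equals $\sqrt2+\frac12<2$ at $p=\frac12$. Hence

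$$E(A,b)=(0,\alpha)\cup(\beta,1),\qquad\alpha\approx0.379,\quad\beta\approx0.861 .$$

Orthonormalizing the rows leaves $E(A,b)$ unchanged and makes all nonzero eigenvalues of $A^TA$ equal. For the resulting system, [11, Theorem 4] asserts equivalence for all

$$p<\frac{\ln2}{\ln\big[\frac{\sqrt2+1}2\big(1+\frac1{\sqrt2}\big)\big]}\approx0.959 .$$

The failure at $p=\frac12$ contradicts that assertion.

**Example 2.** Let $E$ be any finite union of open subintervals of $(0,1)$, one of which begins at $0$. We show that $E$ is an equivalence set. By Lemma 2, no other sets occur.

The complement of $E$ in $(0,1)$ is a finite union of sets $[\alpha,\beta]\cap(0,1)$ with $0<\alpha\le\beta\le1$. Consider one of them. The function $\psi(s)=s^{-1}\ln(2-2e^{-s})$ on $(0,\infty)$ is positive exactly for $s>\ln2$, and tends to $0$ at infinity. It therefore has a maximum point $s_0>\ln 2$.

If $\alpha=\beta$, put $s=s_0$. Otherwise the intermediate value theorem gives $s\in(\ln2,s_0]$ with $\psi(s)=\psi(\beta s/\alpha)$. In both cases let

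$$y=\big(e^{s\psi(s)/\alpha},\,e^{-s/\alpha},\,e^{-s/\alpha}\big).$$

The difference $\|y\|_p^p-2$ has the sign of $\psi(s)-\psi(ps/\alpha)$ and is strictly convex in $p$. So it is nonpositive exactly on $[\alpha,\beta]$.

Place $y^{(0)}=(1,1)$ and the vectors $y^{(1)},\dots,y^{(K)}$ obtained in this way on disjoint sets of coordinates. If $E=(0,1)$, use $K=1$ and $y^{(1)}=(1,1,1)$. Choose a system whose solution set is

$$\Big\{\sum_i\tau_iy^{(i)}:\sum_i\tau_i=1\Big\}.$$

Its unique sparsest solution is $y^{(0)}$. The cost of a solution is $\sum_i|\tau_i|^p\|y^{(i)}\|_p^p$, and $\sum_i|\tau_i|^p\ge1$. Thus $y^{(0)}$ is the unique minimizer exactly when all the other $y^{(i)}$ cost more than $2$, that is, when $p\in E$.

## 4 CONCLUSION

For a fixed right-hand side, the equivalence of $l_0$- and $l_p$-minimization is not described by one threshold. A signal with two equal nonzero entries can be lost and regained exponentially many times as $p$ grows. With $n\ge3$ equations and $m\to\infty$ unknowns, the largest number of such changes is $m^{n-1+o(1)}$.

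We have not determined whether the logarithmic factor in Theorem 3 is needed, or the exact base of the exponential growth when $m/n$ stays bounded. The alternations in Theorem 2 are closely spaced and are only shown to persist in a small neighbourhood of the matrix, so the number of components for a random matrix also remains open.
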